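# Stochastic Zeroth-Order Convex Optimization without Smoothness: $d^{23/9}$ Sample Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of noisy evaluations needed to minimize a bounded convex function over a convex body in $\mathbb R^d$, with no smoothness or strong convexity. At high accuracy, the best known bounds are $\Omega(d^{5/2}\varepsilon^{-2})$ and $\tilde O(d^{2+1/\sqrt2}\varepsilon^{-2})$, and it is open whether any exponent below $3$ is attainable on every body in polynomial time. We give a polynomial-time algorithm that uses $\tilde O(d^{23/9}\varepsilon^{-2})$ evaluations for all $\varepsilon\le d^{-2/9}$. This answers the computational question and reduces the gap in the exponent from $0.207$ to $1/18$. Our main tool is an online learner on an unknown sublevel set, which dilates its metric along the long directions that it discovers and pays for each discovery out of the Gaussian width of the set.

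## 1 Introduction

In stochastic zeroth-order optimization, an algorithm observes noisy values of an unknown function at points of its choice and must recommend a point whose value is within $\varepsilon$ of the minimum. For convex objectives the dependence of the sample complexity on $\varepsilon$ is well understood, and the central question is its dependence on the dimension $d$. The literature covers two settings.

1. **Smooth and strongly convex functions.** Yu et al. (2024) found the minimax rate when the Hessian is Lipschitz in Frobenius norm. Sharp rates are now also known for other smoothness classes (Zhang et al., 2026) and for a prescribed Hessian (Hong et al., 2026).
2. **General convex functions.** Here $\mathrm{poly}(d)\,\varepsilon^{-2}$ samples suffice up to logarithms (Agarwal et al., 2013), and Bubeck et al. (2021) conjectured the order $d^3\varepsilon^{-2}$. Rajaraman and Han (2026) proved a lower bound of order $d^{5/2}\varepsilon^{-2}$. Obozov et al. (2026) extended it to every convex body and proved an upper bound with exponent $2+1/\sqrt2$. They treat computation as free, and they ask for a polynomial-time subcubic method on every body.

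This paper concerns the second setting. We give such a method, and it also has a smaller exponent.

| Source | Domain | Exponent of $d$ |
|---|---|---|
| Lattimore and György (2023), Fokkema et al. (2024) | $\mathbb R^d$, ball | $3$ |
| mt0-svg; Peng and Wu (as reported by Obozov et al.) | ball | $17/6$; $2.817$ |
| Obozov et al. (2026) | every body | $2.707$ |
| **This paper, in polynomial time** | **every body** | $\mathbf{23/9\approx2.556}$ |
| Lower bound | every body | $5/2$ |

**Summary of technical contributions.** Like Obozov et al., we work at two accuracies. At a coarse accuracy, where samples are cheap, we find coordinates in which a sublevel set has small Gaussian width. At the fine accuracy we run an accelerated method on a soft Moreau envelope. The difficulty is that the coarse set is unknown and may have long directions, which are expensive to follow.

Our first contribution is a *tracker* that follows these directions. Each long move lets it dilate its metric and reduce a Gaussian perturbation, and the reduction pays for the move. The second is a polynomial-time sampler with negligible error that uses only noisy values. The third is an elementary algorithm for finding the coordinates.

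**Additional related works.** The tracker builds on following the perturbed leader (Kalai and Vempala, 2005), on the use of mean width to pay for movement (Bubeck et al., 2020), and on space dilation (Shor, 1970). Its estimates use multilevel Monte Carlo (Giles, 2008) and recursive regularization (Allen-Zhu, 2018). The outer loop uses the averaging of Cutkosky (2019) and a step search in the style of Monteiro and Svaiter (2013). The sampler combines the proximal sampler (Lee et al., 2021), the Poisson estimator (Beskos et al., 2006), and Pisier's idea of interpolating a semigroup to isolate its linear part. The existence of good coordinates is an $MM^*$ estimate (Bizeul and Klartag, 2025); Obozov et al. compute them by a Newton method.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $c,C$ for universal constants. The notation $\tilde O$ hides powers of $\log(2d/\varepsilon)$. A matrix $M\succ0$ defines the norms $\|x\|^2=x^\top M^{-1}x$ and $\|\theta\|_*^2=\theta^\top M\theta$, and we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The Bregman divergence of $W$ is $D_W$.

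## 2 Problem Formulation

We make the following assumptions.

- **(A1)** The convex body $K$ lies between the centered balls of radii $(2d)^{-2}$ and $1$, and its gauge $\|\cdot\|_K$ can be evaluated. Every convex body has such an affine image.
- **(A2)** The unknown function $f:K\to[0,1]$ is convex.
- **(A3)** A query at $x\in K$ returns $f(x)+\nu$. Given the past and $x$, the noise has mean zero and $\mathbb P(|\nu|>t)\le2e^{-t^2}$.

Running time counts real arithmetic operations, random draws, gauge evaluations and queries.

## 3 Main Results

**Theorem 3.1.** *For all $\varepsilon,\zeta\in(0,1/2)$, there is an algorithm that returns $\hat x\in K$ with $f(\hat x)\le\inf_Kf+\varepsilon$ with probability at least $1-\zeta$. It makes*
$$\tilde O\big(d^{23/9}\varepsilon^{-2}+d^3\big)\log(1/\zeta)$$
*queries and runs in time polynomial in $d$, $1/\varepsilon$ and $\log(1/\zeta)$.*

The first term dominates for $\varepsilon\le d^{-2/9}$. This covers the whole range in which the minimax complexity is open, since for $\varepsilon\ge d^{-1/4}$ it is known to be of order $d^2\varepsilon^{-4}$ (Obozov et al., 2026). We do not match the lower bound $d^{5/2}\varepsilon^{-2}$.

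## 4 Proof Ideas for Theorem 3.1

Put $\ell=\lceil C_1\log(2d/\varepsilon)\rceil$ and $\eta=\ell^{-C_2}$, where $C_2$ is a large constant and $C_1$ is chosen afterwards. We write $A\lesssim B$ if $A\le\ell^CB$ with $C$ independent of $C_2$. Thus $A\lesssim\eta B$ implies $A\le B$. "Polynomial" means polynomial in $d/\varepsilon$, and "w.h.p." means with probability $1-e^{-c\ell}$. We take union bounds over polynomially many such events without comment. A run that exceeds its budget is stopped and counted as a failure.

We use the following standard facts about a density proportional to $e^{-E}$ with $\nabla^2E\succeq\Sigma^{-1}$. It satisfies the Poincaré and concentration inequalities of $N(0,\Sigma)$. After centering, it is dominated by $N(0,\Sigma)$ on convex functions (Hargé, 2004). Finally,
$$\mathbb P(E>\min E+t)\le2^de^{-t/2}.\tag{1}$$

We first extend $f$ to $\mathbb R^d$, following Fokkema et al. (2024). Let $\pi(x)=\max\{1,\|x\|_K/(1-\varepsilon/2)\}$ and $\Lambda=2d/\varepsilon$, and set
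$$F(x)=\pi(x)f(x/\pi(x))+\Lambda(\pi(x)-1).$$
The perspective $\lambda f(x/\lambda)$ is jointly convex and lies in $[0,\lambda]$. Its slope in $\lambda$ is therefore at least $-2/\varepsilon$ for $\lambda\ge\pi(x)$. Hence $F(x)$ is the minimum of $\lambda f(x/\lambda)+\Lambda(\lambda-1)$ over $\lambda\ge\pi(x)$, and $F$ is convex. It has a polynomial Lipschitz constant, $f(x/\pi(x))\le F(x)$, and $F^*:=\min F\le\inf f+\varepsilon/2$.

The algorithm runs in epochs. An epoch starts from a point $x_b$ with $F(x_b)\le F^*+\varrho$. With probability at least $1/2$, it returns a point with gap at most $\varrho/4$. We repeat it, apply $x\mapsto x/\pi(x)$ to the results, and compare them using $\tilde O(\varrho^{-2})$ queries each. This halves $\varrho$ w.h.p. We start at $\varrho=1$ and stop once $\varrho\le\varepsilon/2$. Independent repetition at accuracy $\varepsilon/2$, followed by median elimination (Even-Dar et al., 2006), gives the factor $\log(1/\zeta)$.

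It remains to construct one epoch. Its coarse accuracy is $h=2\min\{1,d^{2/9}\varrho\}$, and we write $S=\{F\le F^*+h\}$.

### 4.1 Key Techniques and the Final Stage

The next two theorems are proved in Appendices A and B.

**Theorem 4.1 (sampling).** *Let $g(x)=\mathbb EF(Ax+Y)-f_0$, where $Y$ is a known Gaussian vector with covariance at least $AA^\top$, $|f_0|\le10$, and $F^*-f_0$ is at least inverse polynomial. Let $q$ be a known quadratic with Hessian $I/r$. Let $\beta\ge1$, $d\ell\le H\le\tilde O(d\beta)$ and $r\ge1/H$, with all data polynomially bounded. Suppose that some $\bar x$ satisfies*
$$\beta g(\bar x)\le H,\qquad q(x)\ge q(\bar x)-H-\beta g(x)/2\quad\text{for all }x.$$
*Let $U$ be $\beta g$ or $(\beta g)^2/H$. Then the density proportional to $e^{-U-q}$ can be sampled to total variation error $e^{-c\ell}$ in polynomial time, with $\tilde O(r\beta(\beta+H))$ queries.*

From now on we treat these samples as exact.

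**Theorem 4.2 (rounding).** *With $\tilde O(d^3/h^2)$ queries and in polynomial time, one finds $\mu$ and $A$ such that, with probability at least $0.99$, the matrices $A^{\pm1}$ are polynomially bounded and, for $G\sim N(0,I)$,*
$$\mathbb EF(\mu+AG)\le F^*+h,\qquad\mathbb E\sup_{x\in S}\langle G,A^{-1}x\rangle\lesssim d.$$

This is the first stage. Change coordinates so that $x_b=0$ and $A=I$, and put
$$w=d\eta^{-100},\quad a=w^{4/9},\quad s=\eta^{-5}w^{5/9},\quad k=w/s,\quad L=\eta^{18}w^{1/3},\quad v=L/k^2,\quad\delta=\eta/\ell.$$
These parameters satisfy
$$w/a=\eta^5s,\qquad vw=\eta^8a,\qquad k^2/L=\eta^{-3}s,\qquad s^2\le wa.\tag{2}$$
With $\|\nu\|_S=\sup_{x\in S}|\langle\nu,x\rangle|$, we have $\mathbb E\|G\|_S\le w$, and hence $|x|\le2w$ on $S$.

The final stage interacts with the tracker, which maintains a matrix $M\succeq I$, initially $I$. A *signal* is a random vector $\theta+\xi$ that can be sampled repeatedly. Here $\theta$ is fixed given the past, and $\xi$ is centered and log-concave relative to $N(0,vM^{-1})$. Its *load* is
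$$\phi(\theta)=\max\{a\|\theta\|_*/s,\ \phi_2(\theta)\}.$$
The function $\phi_2$, defined in Section 4.2, is $1$-Lipschitz and vanishes at $0$.

In round $t$ the tracker announces a point $o_t$, tests $\tilde O(1)$ signals, and is fed a fresh sample $\hat\theta_t$ of a signal with load at most $\eta$. It may then announce one *dilation* $(u,\tau,\chi)$, which adds $\delta uu^\top$ to $M$. Here $\chi$ is a known Gaussian vector, and
$$\tau\le\frac1{\eta s},\qquad\tau^2\operatorname{Cov}\chi=\delta uu^\top,\qquad\mathbb EF(\chi)-F^*\lesssim h.\tag{3}$$

**Theorem 4.3 (tracking).** *There is a polynomial-time tracker with the following properties w.h.p., for as long as*
$$\sum_{i\le t}\langle\hat\theta_i,o_i\rangle+ts\le\ell^3w.\tag{4}$$

1. *For every $x\in S$, $\sum_{i\le t}\langle\hat\theta_i,x-o_i\rangle\le\ell^2w+ts/2$. Also $\|o_{t+1}\|\lesssim w$, and $M$ is polynomially bounded.*
2. *A test uses $\tilde O(1)$ samples of the signal. It either certifies $\phi>\eta$ or estimates both terms of $\phi$ to within $(\phi+\eta)/50$. If $\eta/4\le\phi_2\le\phi\le\eta$, it also returns $u\ne0$ with $\langle\theta,u\rangle\ge\eta\|u\|/20$.*
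3. *The tracker makes $\tilde O(d^3/h^2)$ queries in total.*

Part 1 at $x=0$, together with (4), gives $t\le3\ell^3k$. The weights $\tau$ of all dilations therefore sum to at most $\eta$.

Let $\sigma=\varrho/(100h)$, $B=\ell^2w$ and $\beta=B/(\sigma h)$. The fine objective starts as
$$\mathcal G(x)=\mathbb EF\big((1-\sigma)x+\sigma(\mu+G)\big).$$
A dilation replaces it by $\mathbb E\,\mathcal G((1-\sigma\tau)x+\sigma\tau\chi)$, so its smoothing covariance in the variable $x$ stays at least $\sigma^2M$. By convexity and (3), all dilations together increase $\mathcal G$ by at most $\sigma h$ at any point. Define
$$V(z)=-\log\int\exp\Big(-\beta(\mathcal G(x)-F^*)-\frac L2\|x-z\|^2\Big)dx,$$
and let $X_z$ have density proportional to the integrand. By Prékopa's theorem $V$ is convex. It is $L$-smooth, with $\nabla V(z)=LM^{-1}(z-\mathbb EX_z)$. The Gibbs variational formula, in which the entropy terms are $O(d\ell)$, gives
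$$-B\le V(z)\le\beta(F(z)-F^*)+3B,\qquad\mathbb E\beta(\mathcal G(X_z)-F^*)\le V(z)+B.\tag{5}$$

> **Algorithm 1: the final stage.** Set $x_1=0$. Repeat for $t=1,2,\dots$ until $\sum_i\alpha_i\ge100$.
>
> 1. For $\alpha\in(0,1/k]$, consider the point $z=(x_t+\alpha o_t)/(1+\alpha)$ and the signal $\alpha LM^{-1}(X_z-z)$, whose mean is $\theta=-\alpha\nabla V(z)$.
> 2. If the estimated load at $\alpha=1/k$ is at most $3\eta/4$, take $\alpha_t=1/k$. Otherwise bisect until the estimate lies in $[\eta/2,3\eta/4]$, and call the round *short*. Let $z_t$ be the resulting point.
> 3. In a short round, find $x_{t+1}$ with $V(x_{t+1})\le V(z_t)-2s$. Otherwise put $x_{t+1}=z_t$.
> 4. Feed a fresh sample of the signal to the tracker, and apply any dilation.
>
> Choose $i$ with probability proportional to $\alpha_i$. Using the objective of round $i$, draw $X_{z_i}$ and return the mean of the Gaussian vector over which $\mathcal G(X_{z_i})$ averages $F$.

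*Proof of Theorem 3.1.* The load is a polynomially Lipschitz function of $\alpha$ that vanishes at zero. So the bisection ends after at most $\ell$ tests, at a load of at most $\eta$. In a short round, one of the two terms of the load is at least $\eta/4$.

If it is $\phi_2$, a step along the vector returned by the test lowers $V$ by $(\eta k/20)^2/(2L)\ge2s$. Otherwise $\|\nabla V(z_t)\|_*\ge G_0:=\eta w/(4a)$. We then take a stochastic gradient step of size $\gamma=G_0^2/(4L^2w)\le1/(4L)$. W.h.p. its noise has squared norm at most $Lw$, and its component along the gradient is at most $\sqrt{L\ell}$. By smoothness, $V$ falls by at least $\gamma G_0^2/4\ge2s$. This implements step 3.

Let $V_i$ be the function in round $i$. Since $z_i-x_i=\alpha_i(o_i-z_i)$, convexity gives
$$V_i(z_i)-V_i(x_i)+\alpha_i\big(V_i(z_i)-V_i(x)\big)\le\langle\theta_i,x-o_i\rangle.$$
For fixed $x\in S$, the martingale $\sum_i\langle\xi_i,x-o_i\rangle$ is w.h.p. at most $w$ in absolute value, because $vt\le\eta$. If $t'$ of the first $t$ rounds are short, summation yields
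$$V_t(x_{t+1})-V_1(0)-B+2st'+\sum_{i\le t}\alpha_i\big(V_i(z_i)-V_i(x)\big)\le\sum_{i\le t}\langle\hat\theta_i,x-o_i\rangle+w.\tag{6}$$
At most $101k$ rounds are not short, and $V_i(0)\le103B$. Taking $x=0$ in (6) bounds the left side of (4) by $CB$. Hence (4) holds throughout, by induction. Part 1 of Theorem 4.3 then gives $V_t(x_t)\le CB$, and so $\|x_t\|\lesssim w$.

Now take $x$ to be a minimizer of $F$. The sum on the left of (6) is at most $110B$. By (5), the returned point has expected gap at most $5.1B/\beta\le\varrho/16$. Markov's inequality shows that the epoch succeeds with probability at least $1/2$.

It remains to count the queries spent on $X_z$. A tested point with load at most $\eta$ satisfies
$$V(z)\le V(x_t)+\|\theta\|_*\|o_t-z\|=\tilde O(ws/a)=\tilde O(d^{10/9}).$$
Minimizing the exponent with $f$ replaced by zero needs no queries, and it determines $V(z)$ up to a factor $2$ and an additive $O(\beta)$. Points with much larger $V(z)$ can thus be rejected without sampling. For the others, Theorem 4.1 applies with $r=1/(\sigma^2L)$ and $H=\tilde O(\beta+d^{10/9})$. The $\tilde O(k)$ samples cost
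$$\tilde O\Big(d^{1/9}\,\frac{h^2}{\varrho^2}\cdot\frac d\varrho\Big(\frac d\varrho+d^{10/9}\Big)\Big).$$
Both this and $d^3/h^2$ are $\tilde O(d^{23/9}\varrho^{-2}+d^3)$. ∎

### 4.2 Proof of Theorem 4.3

The tracker runs two copies of a *chain*. One receives $\hat\theta_t$ and outputs $o^+$, and the other receives $-\hat\theta_t$ and outputs $o^-$. The tracker announces $o=o^+-o^-$, and $M$ collects the dilations of both chains. (Each chain makes at most one per round, and two are applied in succession.) We describe one chain and write $y$ for the sum of its inputs.

**Construction.** By estimating $F(0)$, find $f_0\in[F^*-3h,F^*-h]$ and put $\mathsf F=(F-f_0)/h$. Then $\mathsf F\ge1$, and $\mathsf F\le4$ on $S$.

The chain has units $j=0,\dots,J$, where $J<\ell$. Their scales are $s_0=a$ and $s_j=\ell^{2(j-1)}s$, with $w\le s_J\le\ell^2w$. Put $g_0=s$ and $g_j=\ell^{17}s_j$ for $j\ge1$. Unit $j$ stores the following data.

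- An anchor $c_j$. We set $c_{J+1}=0$.
- A matrix $M_j$, with norm $\|\cdot\|_j$. Initially $M_j=I$, and always $M\succeq M_0\succeq\dots\succeq M_J\succeq I$.
- Quadratics $q_j$ and $\kappa_j$ with Hessians $M_j^{-1}/s_j$ and $M_j^{-1}/g_j$. They start as $|x|^2/(2s_j)$ and $|x|^2/(2g_j)$ and only decrease.
- A function $\mathcal F_j$, initially $\mathbb E\,\mathsf F((x+\mu+G)/2)$. A dilation of the unit replaces it by $\mathbb E\mathcal F_j((1-\tau)x+\tau\chi)$.

By (3), we always have $\mathcal F_j\le\mathsf F+3$ and $\mathcal F_j(x)=\mathbb E\,\mathsf F(\varsigma x+Y)$, with $\varsigma\in[1/4,1/2]$ and $\operatorname{Cov}Y\succeq\varsigma^2M_j$. Since $x/(2\mathsf F(x))\in S$ for every $x$, Jensen's inequality gives
$$|\langle\nu,x\rangle|\le C\|\nu\|_S\,\mathcal F_j(x),\qquad|x|\le Cw\,\mathcal F_j(x).\tag{7}$$

Put $U_j=w\mathcal F_j^2$ and $\Gamma_j=(2M_j-I)^{-1}$, so that $M_j^{-1}/2\preceq\Gamma_j\preceq M_j^{-1}$. To sample the unit, draw $Z_j\sim N(0,\Gamma_j)$ and then draw $X_j$ with density proportional to
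$$\exp\big(\langle Z_j+y\mathbf 1_{j=0},x\rangle-U_j(x)-q_j(x-c_j)\big).$$
Let $m_j=\mathbb E[X_j\mid Z_j]$ and $\bar m_j=\mathbb Em_j$. The Jacobian $\Sigma_j$ of $m_j$ in $Z_j$ is the conditional covariance, so $0\preceq\Sigma_j\preceq s_jM_j$. We define $a\phi_2(\theta)$ as the larger, over the two chains, of the distance that $\bar m_0$ would move in $\|\cdot\|_0$ if $\theta$ were fed with the anchors held fixed.

**The energy.** Writing $\operatorname{Ent}$ for differential entropy, let
$$W_j(m)=\min\big\{\mathbb EU_j(X)+\operatorname{Var}X/(2s_j)-\operatorname{Ent}X:\ \mathbb EX=m\big\}.$$
Then $W_j+\|\cdot\|_j^2/(2s_j)$ is conjugate to a log-Laplace transform with Hessian at most $s_jM_j$, so $W_j$ is convex. Gaussian entropy bounds give $U_j-w\le W_j\le1.1U_j+w$.

A *configuration* $\omega'=(c_j',r_j)_j$ consists of points $c'_j$ and random vectors $r_j$ coupled with $Z_j$. Its energy is
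$$\mathcal H(\omega')=\sum_j\Big(\mathbb E\big[W_j(r_j)-\langle Z_j,r_j\rangle+q_j(r_j-c'_j)\big]+\kappa_j(c'_j-c'_{j+1})\Big)-\langle y,\mathbb Er_0\rangle.$$
At the current anchors, the Gibbs formula shows that $r_j=m_j$ minimizes the energy. Call the minimum $\mathcal H$. Its gradient $p_j$ in $c_j$ is the *force* on unit $j$, and $e_j$ is the dual norm of $p_j$. An estimate $\hat m_j$ within $\eta^2s_j$ of $\bar m_j$ determines $p_j$ to within $\eta^2$. With $\Delta_j=c'_j-c_j$, expansion around the current configuration gives
$$\mathcal H(\omega')-\mathcal H\ge\sum_j\Big(\mathbb ED_{W_j}(r_j,m_j)+\frac{\mathbb E\|r_j-m_j-\Delta_j\|_j^2}{2s_j}+\frac{\|\Delta_j-\Delta_{j+1}\|_j^2}{2g_j}-e_j\|\Delta_j\|_j\Big).\tag{8}$$

Call unit $j$ *regular* if its exponent can be written, up to a constant, as
$$\langle n+Z_j,x\rangle-U_j(x)-\|x-\bar c\|_j^2/(2s_j),$$
where $\|n\|_S\lesssim w$ and some $\bar x$ has $\mathcal F_j(\bar x)\lesssim1$ and $\|\bar x-\bar c\|_j^2\lesssim ws_j$. For a regular unit, (1) and (7) show that $\mathcal F_j(X_j)\lesssim1$, both w.h.p. and in $L^2$. Gaussian integration by parts then gives
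$$\mathbb E\|X_j-m_j\|_j^2\le2\operatorname{tr}(\Gamma_j\mathbb E\Sigma_j)=2\mathbb E\langle Z_j,m_j\rangle\lesssim w.\tag{9}$$
We measure *cost* in multiples of $d^2/h^2$ queries. By Theorem 4.1, with $\beta g=\ell^Cw\mathcal F_j$ and $H=\ell^{2C}w$, a sample from a regular unit costs $\tilde O(s_j)$.

**Lemma 4.4.** *Suppose that all $e_j\le\ell^{10}\eta$ and that the two chains satisfy $\mathcal H^++\mathcal H^-\ge-2\ell^3w$. Then $\|c_j\|_j\lesssim w$, and every unit is regular, with $\bar x=\bar c=\bar m_j$ and $n=n_j:=\mathbb E\nabla W_j(m_j)$.*

*Proof.* Apply (8) in both chains to the zero configuration, whose energy is at most $C\ell w$. By convexity,
$$D_{W_j}(0,m)\ge W_j(0)+W_j(m)-2W_j(m/2)\ge U_j(m)/3-Cw.$$
By (7), the terms $e_j\|c_j\|_j$ are absorbed by half of the positive terms, up to $Cw$ each. Hence all positive terms in (8) are $\lesssim w$, and so is $-\kappa_J(0)$. This bounds $\|c_j\|_j$ and $\mathcal F_j(\bar m_j)$.

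For $x\in S$ we get $\langle n_j,x\rangle\le W_j(x)-W_j(0)+\mathbb ED_{W_j}(0,m_j)\lesssim w$. The same holds for $n_{J+1}:=\nabla\kappa_J(c_J)$. The optimality conditions for the $m_j$ give the stated form of the exponent, and also
$$\sum_{j\le J+1}n_j=y+\sum_jp_j.$$
Thus $\langle y,x\rangle\lesssim w$ on $S$. The other chain gives $\langle-y,x\rangle\lesssim w$, so the last display also bounds $-\langle n_j,x\rangle$. ∎

Number the successive changes of unit $j$. If $2^l$ is the largest power of two dividing $n$, the *parent* of its state $n$ is its state $n-2^l$. The matrix $\Gamma_j$ only decreases, so we couple the states by letting an earlier $Z_j$ equal a later one plus an independent Gaussian vector. The following proposition is proved in Appendix C.

**Proposition 4.5.** *For regular units, the following hold w.h.p.*

1. *After a change of unit $j$, one can estimate $\bar m_j$ to within $\eta^2s_j$ at cost $\tilde O(s_j+s+\operatorname{Var}(m_j-m_j^{\rm parent})/s_j)$.*
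2. *If $e_0\le C\eta$, one can* settle *unit $0$ at cost $\tilde O(s)$, that is, move $c_0$ by $O(\eta s)$ so that $e_0\le3\eta^2$.*
3. *The test of Theorem 4.3 costs $\tilde O(s)$. Feeding a signal of load at most $\eta$ changes $p_0$ by at most $1.1\eta$. It changes $\mathcal H$ by $-\langle\hat\theta,\bar m_0\rangle-O(\eta^2s)$.*
4. *At cost $\tilde O(w)$ one can initialize the chain with $y=0$, $e_0\le3\eta^2$ and all $e_j\le1.1\eta$.*

> **Algorithm 2: one round of a chain.** Update $\hat m_j$ after every change of unit $j$. Settle unit $0$ after every change of $y$ or $c_1$, and after every dilation.
>
> 1. Add the input to $y$.
> 2. *Relax.* A unit $j\ge1$ becomes active for the rest of the round when its estimated force reaches $2\eta$. While some active unit has estimated force above $\eta$, take the lowest such unit and move its anchor a distance $\eta s_j/4$ in the estimated steepest descent direction.
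> 3. For $j\ge1$, let $\Delta_j$ be the displacement of $c_j$ in step 2. Let $D=\max_j\|\Delta_j\|_j$ be attained at $j_*$. Let $i\ge j_*$ be the least index with $s_i\ge\ell^4D$.
> 4. If $D\ge\ell^{10}\eta s_i$, *dilate at scale $s_i$*, as described below.

Let $\mathcal T$ be the sum of the scales of all dilations so far. Lemma 4.7 will show that a dilation changes forces by $O(\delta)$. Each relaxation therefore starts with all forces at most $4\eta$.

**Lemma 4.6.** *Let $P$ be the total length of the moves in step 2.*

1. *All forces stay below $\ell^{10}\eta$. Moreover $P\le\min\{10\ell D,w\}$, and $\mathcal H$ falls by at most $5\eta P+\eta^2s$.*
2. *The index $i$ exists. If step 4 dilates, then $D/2\le\|\Delta_i\|_i\le\ell^{-4}s_i$, and the change $\Delta m_i$ of $m_i$ satisfies*
$$\mathbb E\|\Delta m_i-\Delta_i\|_i^2\le\ell^{-8}\|\Delta_i\|_i^2.\tag{10}$$
3. *Over $t$ complete rounds, $\sum P\le C\ell^{-3}(\mathcal T+ts)$.*

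*Proof.* The energy is $(1/s)$-strongly convex in $c_0$. We may therefore treat a settled $c_0$ as exactly optimal, which changes $p_1$ by $O(\eta^2)$ and $\mathcal H$ by $O(\eta^4s)$.

(1) The energy is $(3/s_j)$-smooth in $c_j$, so each move lowers it by at least $\eta/2$ times the length of the move. Apply (8) from the initial configuration to the final one. The energy falls by at most $5\eta\sum_j\|\Delta_j\|_j$. Hence $P\le10\ell D$, and the quadratic terms in (8) sum to at most $5\eta\ell D$.

At the start, and just after any unit above $j$ moves, units $1,\dots,j$ have forces at most $5\eta$. By (8) and the ordering of the norms, moving only these units can lower the energy by at most
$$\sum_{b\le j}\max_{\lambda}\big(5\eta\ell\lambda-\lambda^2/(2g_b)\big)\le C\eta^2\ell^2g_j.$$
A gradient step in $c_j$ would lower it by $e_j^2s_j/6$, so $e_j\le\ell^{10}\eta$. Taking $j=J$ gives $P\le w$.

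(2) If $s_b<\ell^4D$, then $\|\Delta_b-\Delta_{b+1}\|_b^2\le10\ell^{22}\eta D^2\le(D/2\ell)^2$. The norms increase with the index and $\Delta_{J+1}=0$. Thus $i$ exists and $\|\Delta_i\|_i\ge D/2$. The left side of (10) is at most $10\eta\ell Ds_i$, which proves (10) when $D\ge\ell^{10}\eta s_i$.

(3) A round with a dilation has $P\le10\ell^{-3}s_i$. For the other rounds, consider $\mathcal E=\sum_{j\ge1}s_j(e_j-1.1\eta)_+$, which starts at zero. Active units contribute nothing at the end of a relaxation. Until unit $j$ moves, its force changes by at most $\ell^{-15}P/s_j$, and in total the inactive units raise $\mathcal E$ by at most $2\ell^{-15}P$.

If there is no dilation, then $i=j_*$ and $P\le10\ell^{11}\eta s_i$. If also $P>0$, unit $i$ became active, so it started with force at least $1.9\eta$. The relaxation then lowers $\mathcal E$ by at least $\eta s_i/2\ge P/(20\ell^{11})$. All other operations together raise $\mathcal E$ by at most $C(\ell^{-18}\mathcal T+\delta\mathcal T+\eta ts)$. The claim follows. ∎

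**Dilation.** With a common $Z_i$, draw samples $X_-$ and $X_+$ of unit $i$ at the anchors $c_i-\Delta_i$ and $c_i$. Repeat until $\|X_+-X_--\Delta_i\|_i\le2\ell^{-4}\|\Delta_i\|_i$. By (9) and (10), each attempt succeeds with probability at least $1/2$. Let $u=(X_+-X_-)/\|X_+-X_-\|_i$.

Write $\mathcal F_i(x)=\mathbb E\,\mathsf F(\varsigma x+Y)$ and $y_\pm=\varsigma X_\pm+\mathbb EY$. Regularity gives $\mathsf F(y_\pm)\lesssim1$ and $|u|\lesssim w$ w.h.p. For a standard normal scalar $G_1$, put
$$\chi=\frac{y_++y_-}2+G_1\frac{y_+-y_-}{2\sqrt\ell},$$
and define $\tau$ by $\tau^2\operatorname{Cov}\chi=\delta uu^\top$. Then (3) holds, because $\chi$ lies w.h.p. on the segment $[y_-,y_+]$.

For every $j\le i$, update $\mathcal F_j$ and add $\delta uu^\top$ to $M_j$. Using the old $M_j$, subtract
$$\frac{\delta\,\langle M_j^{-1}u,\ x-(\hat m_j-c_j)\rangle^2}{2s_j(1+\delta\|u\|_j^2)}$$
from $q_j(x)$. Update $\kappa_j$ in the same way, with $g_j$ and $c_j-c_{j+1}$ in place of $s_j$ and $\hat m_j-c_j$.

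**Lemma 4.7.** *A dilation changes each force by $O(\delta)$ and $\mathcal H$ by $O(\delta s_i)$. It raises the energy of any earlier configuration $(c'_j,m'_j)_j$ by at most $C\delta s_i$. All dilations together raise $\mathcal H$ by at least $c\eta\ell^{-2}\mathcal T$.*

*Proof.* The change of $\kappa_j$ preserves its value and gradient at the current anchors. Fix $j\le i$ and drop this index from everything except $s_j$.

First replace $W$ by its new version $W^+$. Convexity and (3) give
$$W\big((1-\tau)x+\tau\mathbb E\chi\big)-2\tau d-\delta\le W^+(x)\le W(x)+\ell^C\tau w.$$
For the left inequality, apply the homothety to the optimal random vector in the definition of $W^+$. By (2), $\ell^C\tau w+\delta\le\delta^2a$.

Put $I(r)=\mathbb E[W(r)-\langle n+Z,r\rangle]$. Up to a constant, the unit's energy is $I(r)+\mathbb E\|r-\bar m\|^2/(2s_j)$. By first-order optimality, $m$ also minimizes $I(r)+\operatorname{Var}r/(2s_j)$. Test this functional on the homothetic image of the new minimizer. By regularity and (7), the homothety changes the linear term by $\lesssim\tau w$. So the minimum energy changes by at most $\delta^2a$. By strong convexity, $m$ moves by at most $2\delta s_j$ in $L^2$.

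Next change $q$ and $\Gamma$ continuously, with $\lambda\in[0,\delta]$ in place of $\delta$. Couple the perturbations by subtracting an $O(\lambda)$ multiple of $\Gamma u\langle u,Z\rangle$ from $Z$. By Poincaré's inequality, $N:=\langle M^{-1}u,m-\hat m\rangle/s_j$ has $L^2$ norm $O(1)$. The optimality condition for $m$ is therefore perturbed by $O(\delta)$ in $L^2$. Thus $m$ moves by $O(\delta s_j)$, and the force changes by $O(\delta)$. By the heat equation, the derivative of the energy in $\lambda$ is
$$(\Gamma u)^\top(\mathbb E\Sigma)(\Gamma u)-\frac{s_j}2\mathbb EN^2+O(\delta s_j).\tag{11}$$
This is $O(s_j)$ for every $j$.

For $j=i$ we need a sharper bound. In coordinates where $M=I$, the matrix $\mathbb E\Sigma/s_i$ is the Jacobian of $\bar m$ in $c$. It is a Gaussian average, at scale at least $s_i/\sqrt2$, of matrices between $0$ and $I$. It is therefore $(C/s_i)$-Lipschitz in $c$, and Lemma 4.6(2) gives $u^\top(I-\mathbb E\Sigma/s_i)u\le C\ell^{-4}$. Poincaré's inequality now yields
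$$\|N-\langle u,Z\rangle\|_{L^2}\le C\ell^{-2}.$$
This bound persists under the changes above. Let $\gamma=u^\top\Gamma u\in[1/2,1]$. Then $\mathbb EN^2\le\gamma+C\ell^{-2}$, and Gaussian integration by parts gives
$$(M^{-1}u)^\top(\mathbb E\Sigma)(\Gamma u)\ge s_i(\gamma-C\ell^{-2}).$$
By Cauchy–Schwarz and $\Sigma\preceq(1+\delta)s_iM$, the first term of (11) is at least $s_i(\gamma^2-C\ell^{-2})$. Moreover,
$$\gamma-\tfrac12=u^\top\big(2M(2M-I)\big)^{-1}u\ge\tfrac14u^\top M^{-2}u.$$
So unit $i$ gains at least $\delta s_i(u^\top M^{-2}u/8-C\ell^{-2})$.

In every unit, $\operatorname{tr}(I-M^{-1})$ increases by at most $\delta u^\top M^{-2}u\le\delta$. Also $\sum_{j<i}s_j\le2\ell^{-2}s_i$. The total gain from all dilations is therefore at least
$$\frac18\sum_js_j\operatorname{tr}(I-M_j^{-1})-C\delta\ell^{-2}\mathcal T.$$
Since $M_j$ is polynomially bounded, $\operatorname{tr}(I-M_j^{-1})\ge\ell^{-1}\log\det M_j$. Each dilation at scale $s_j$ raises $\log\det M_j$ by at least $\delta/2$. The gain is thus at least $c\delta\mathcal T/\ell$, as claimed.

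Finally, consider an earlier configuration. Its quadratic terms decrease, and $W_j$ increases by at most $\delta^2a$. The term $-\mathbb E\langle Z_j,m'_j\rangle=-\operatorname{tr}(\Gamma_j\mathbb E\Sigma'_j)$ increases by at most $2\delta s_j$. ∎

**The output and the final accounting.** Initially $\mathcal H\ge-C\ell w$, by (7). A fed signal has $\|\theta\|_*\le\eta s/a$. So replacing $\bar m_0$ by $\hat m_0$ in $\langle\hat\theta,\bar m_0\rangle$ costs at most $\eta^2s$ w.h.p. Proposition 4.5 and Lemmas 4.6 and 4.7 now give, at all times,
$$-\mathcal H+c\eta\ell^{-2}\mathcal T\le C\ell w+\sum_{i\le t}\langle\hat\theta_i,\hat m_0\rangle+C\eta ts.\tag{12}$$
In these sums, $\hat\theta_i$ is the input of the chain, and estimates are taken just before round $i$.

We must also pay for the variances in Proposition 4.5(1). Let $\mathcal V$ be the sum of $\operatorname{Var}(m_j-m_j^{\rm parent})/s_j$ over all changes. For each $j$ and each $l<\ell$, divide time into blocks of $2^l$ changes of unit $j$. Let $\hat m_0^{j,l}$ be the value of $\hat m_0$ at the start of the current block. The chain outputs
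$$o=\hat m_0+\eta^2\sum_{j,l}\big(\hat m_0-\hat m_0^{j,l}\big).$$

Fix a block, and let $\omega'$ be the configuration at its start. The difference $\mathcal H(\omega')-\mathcal H$ starts at zero. A feed raises it by at most $\langle\hat\theta,\hat m_0-\hat m_0^{j,l}\rangle+s$, an anchor move by at most its length, and a dilation by at most its scale. By (8), the difference is at least $\operatorname{Var}(m_j-m_j')/(2s_j)$ minus the length of the anchor moves in the block. Summing over all blocks, including unfinished ones, gives
$$\frac{\mathcal V}2\le\sum_{i\le t}\Big\langle\hat\theta_i,\sum_{j,l}\big(\hat m_0-\hat m_0^{j,l}\big)\Big\rangle+C\ell^2(\mathcal T+ts+w).$$
Add $\eta^2$ times this inequality to (12), and sum over the two chains. With $\mathcal T$ and $\mathcal V$ now denoting the totals for both chains,
$$-\mathcal H^+-\mathcal H^-+\eta^2(\mathcal T+\mathcal V/2)\le C\ell w+\sum_{i\le t}\langle\hat\theta_i,o_i\rangle+ts/2.\tag{13}$$

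Under (4), the right side is at most $2\ell^3w$. After any operation, (13) depends only on estimates and regularity established before that operation. Lemma 4.4 therefore maintains regularity by induction, and $\|o_t\|\lesssim w$.

For $x\in S$, apply (8) to the constant configuration $x$ in the first chain and to $0$ in the second. This gives
$$\sum_{i\le t}\langle\hat\theta_i,x\rangle\le-\mathcal H^+-\mathcal H^-+C\ell w.$$
Together with (13), this proves part 1. Taking $x=0$ shows that $\mathcal T+\mathcal V=\tilde O(w)$. By Lemma 4.6(3) and Proposition 4.5, the total cost is $\tilde O(w)$, which is part 3. Part 2 is contained in Proposition 4.5. ∎

## 5 Conclusion and Future Work

Noisy convex minimization on every convex body can be done in polynomial time with dimension exponent $23/9$, which is within $1/18$ of the lower bound. The remaining loss comes from the fine stage. Its smoothness parameter $L$ is smaller than its number of rounds by a factor of about $d^{1/9}$, and removing this factor would give the exponent $5/2$. Our logarithmic factors are large, so the algorithm is not practical as stated. It also queries poor points on purpose, and we make no claim about cumulative regret.

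## Appendix A. Proof of Theorem 4.1

Write $g(x)=\mathbb E\varphi(x+G)$, where $\varphi$ is convex, polynomially Lipschitz and at least inverse polynomial. A derivative of $g$ in a unit direction has the form $\mathbb E[\varphi(x+G)G_1]$. Splitting this expectation at $|G_1|=\sqrt\ell$ shows that
$$|\nabla\log g|\le C\sqrt\ell.\tag{14}$$

**Estimating averages.** Consider a Gaussian average of $\varphi$ whose value is $\tilde O(H/\beta)$. It is an average of $F-f_0$ over a known Gaussian. Draw polynomially many points from that Gaussian, and let $\bar\pi$ be the mean of $\pi$ over them. Select one point $x$ with probability proportional to $\pi(x)$, and query $x/\pi(x)$.

The observation times $\bar\pi$, plus $\Lambda(\bar\pi-1)-f_0$, is an unbiased estimate of the average. Since $\Lambda\ge d$, we have $\bar\pi=\tilde O(1)$, so the error is $\tilde O(1)$ w.h.p. If $H\le\beta$, average $\lceil\beta^2/H^2\rceil$ such trials. Otherwise run one trial with probability $\beta/H$ and rescale its observation term. In both cases we get an unbiased estimate of size $\tilde O(H/\beta)$ from $O(\beta^2/H^2+\beta/H)$ expected queries.

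**The Markov chain.** Let $E=U+q$. Suppose first that we know a point where $E\le\min E+O(H)$, and start from a Gaussian of inverse polynomial variance around it. Its density is at most $e^{O(H)}$ times the target density.

The proximal sampler moves from $x$ to $z=x+\sqrt\lambda G$, and then draws $x'$ with density proportional to $\exp(-E(x')-|x'-z|^2/(2\lambda))$. Each step contracts relative entropy by $(1+\lambda/r)^{-2}$ (Chen et al., 2022). We take $\lambda=H^{-2}$ divided by a sufficiently large power of $\ell$, so $\tilde O(rH^2)$ steps suffice.

By (1) and the bound on the initial density, the chain stays w.h.p. in $\{E\le\min E+O(H)\}$. On this set the hypothesis gives $\beta g=O(H)$. At the minimizer of $E$, (14) gives $|\nabla q|=|\nabla U|=\tilde O(H)$. By strong convexity, the same bound on $|\nabla q|$ holds on the whole set.

**One step.** After completing the square, we must reweight $z'+\sqrt{\lambda'}W$ by $e^{-U}$, where $W\sim N(0,I)$ and $\lambda'\le\lambda$. W.h.p. $|z'-x|\le1/\ell$, so $\beta g(z')=O(H)$.

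Put $\psi(G)=\beta\varphi(z'+\sqrt{1+\lambda'}\,G)$ and $Q_t\psi(W)=\mathbb E_G\psi(tW+\sqrt{1-t^2}\,G)$. With $t=\sqrt{\lambda'/(1+\lambda')}$, we have $\beta g(z'+\sqrt{\lambda'}W)=Q_t\psi(W)$.

Take $\ell+1$ Chebyshev nodes $t_i$ in $[-1/\ell,1/\ell]$. By Markov's inequality for polynomials, there are weights with $\sum_i|a_i|\le\ell^4t$ such that $p(t)-p(0)=\sum_ia_ip(t_i)$ whenever $\deg p\le\ell$. The operator $Q_t$ multiplies the Hermite component of degree $n$ by $t^n$. Hence
$$Q_t\psi-Q_0\psi=\sum_ia_iQ_{t_i}\psi$$
up to an $L^2$ error of $e^{-c\ell}$. As in (14), $\log Q_{t_i}\psi$ is $(C/\sqrt\ell)$-Lipschitz, so $Q_{t_i}\psi(W)=O(H)$ w.h.p. We can therefore estimate $Q_t\psi(W)-Q_0\psi$, with negligible bias, by a random variable of size $\tilde O(Ht)$. If $U$ is quadratic in $g$, multiply by an independent estimate of $(Q_t\psi(W)+Q_0\psi)/H$.

The result $\hat D$ estimates $U(z'+\sqrt{\lambda'}W)$ minus a constant. By the choice of $\lambda$, clipping it to $[-1/2,1/2]$ has negligible effect. Draw $N\sim\mathrm{Poisson}(1)$, take $N$ fresh estimates, and accept $W$ with probability $\prod_{i\le N}(1/2-\hat D_i)$. Given $W$, the acceptance probability is $\exp(-1/2-\mathbb E[\hat D\mid W])\ge1/e$. This implements the step with error $e^{-c\ell}$. All steps together use $\tilde O(r\beta(\beta+H))$ queries.

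**The starting point.** For $U=\beta g$, approximately minimize $E$ with $f$ replaced by zero. This is a known strongly convex problem, solvable in polynomial time by stochastic subgradient descent. Its solution has $E\le\min E+O(H+\beta)$, and we run the chain with $H+\beta$ in place of $H$. For $U=(\beta g)^2/H$, start from a sample for $U=\beta g$. By (1), it has $\beta g=O(H)$ and $q\le q(\bar x)+O(H)$, as required. ∎

## Appendix B. Proof of Theorem 4.2

We use the Maurey–Pisier inequality (Pisier, 1986): for convex $\Phi$, smooth $R$, and an independent copy $G'$ of $G$,
$$\mathbb E\Phi\big(R(G)-\mathbb ER\big)\le\mathbb E\Phi\big(\tfrac\pi2\nabla R(G)G'\big).$$

Let $\tilde F=F-F^*$. Start with a Gaussian of inverse polynomial variance around $x_b$. In coordinates where the current Gaussian is standard, we have $\mathbb E\tilde F(G)\le h$. Let $h_S$ be the support function of $S$, and put $\omega=\mathbb Eh_S(G)$. We construct a new Gaussian with the same bound on $\mathbb E\tilde F$ and with width at most $\omega/2+\ell^{16}d$. At most $\ell$ repetitions prove the theorem. The two bounds keep $A^{\pm1}$ polynomially bounded, since $S$ contains a ball of inverse polynomial radius.

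Put $t=\ell^{-4}$, $r=\ell^7$, $n=\ell^4r^2d$ and $U(x)=(rd/h)\,\mathbb E\tilde F(x+G/2)$. Then $U\le rd$ on $S/2$. Let $X(z)$ have density proportional to $\exp(-U(x)-|x-z|^2/(2r))$. Write $P(z)=\mathbb EX(z)$ and $N(z)=(z-P(z))/r=\mathbb E\nabla U(X(z))$. Integration by parts gives $\mathbb E\langle\nabla U(X),X\rangle=d+\mathbb E\langle z-X,X\rangle/r$. By convexity,
$$\mathbb EU(X(z))+\tfrac12h_S(N(z))\le rd+d+\frac{|z|^2-\mathbb E|X(z)|^2}{2r}.\tag{15}$$

Run the walk $c_0=0$, $c_{i+1}=X(c_i+rG_i)$. Let $\bar P(z)$ and $\bar N(z)$ be the averages of $P(c_i+rz)$ and $N(c_i+rz)$ over $i<n$. Inequality (15) telescopes along the walk, and it also gives $\mathbb E|c_n|^2\le6nr^2d$. Moreover, $nr\,\mathbb E_G\bar N(G)$ equals $-c_n$ plus a martingale with second moment at most $2nr^2d$. By Markov's inequality, with probability $1-C\ell^{-2}$,
$$\mathbb E_GU(\bar P(G))+\mathbb E_Gh_S(\bar N(G))\le\ell^2rd,\qquad|\mathbb E_G\bar N(G)|\le1/r,\qquad\sum_iU(c_i)\le\ell^2nrd.$$
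Condition on such a walk. By the last bound and Theorem 4.1, sampling $O(1)$ times from every $c_i$ takes $\tilde O(d^3/h^2)$ queries.

Write $\nabla\bar P=rJ$, where $0\preceq J\preceq I$, and let $\bar J=\mathbb EJ(G)$. With $Q_t$ as in Appendix A, set
$$R(z)=Q_t\bar P(z)-\mathbb E\bar P-tr\bar Jz,\qquad\text{so that}\qquad\nabla R=tr(Q_tJ-\bar J).$$
Bessel's inequality gives $\sum_i(\partial_iQ_tJ)^2\preceq2t^2I$. Apply the Maurey–Pisier inequality to $\operatorname{tr}\cosh$, and use the moment generating bound for matrix Gaussian series (Tropp, 2012). It follows that $\|Q_tJ(G)-\bar J\|_{\rm op}\le Ct\sqrt\ell$ w.h.p. Since $t^2r=1/\ell$, a second application gives
$$\mathbb E\tilde F(-R(G))\le2h,\qquad\mathbb Eh_S(R(G)/r)\le Ct^2\sqrt\ell\,\omega.$$
We have $t(I-\bar J)z=Q_t\bar N(z)-\mathbb E\bar N+R(z)/r$ and $h_S\le3\omega|\cdot|$. Therefore
$$\mathbb Eh_S\big((I-\bar J)G\big)\le\ell^2rd/t+Ct\ell\omega.\tag{16}$$

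Draw fresh samples $X_i=X(c_i+rG_i)$ and independent copies $X'_i$. Let $\hat\mu$ be the mean of the $X_i$, and let $\hat J$ be the symmetric part of $(nr)^{-1}\sum_i(X_i-X'_i)G_i^\top$. By sub-Gaussian concentration and a net argument, w.h.p. $|\hat\mu-\mathbb E\bar P|\le1/\ell$ and $\|\hat J-\bar J\|_{\rm op}\le1/r$. Now decompose
$$\hat\mu+tr\bar JG+G'=Q_t\bar P(G)+(-R(G))+(\hat\mu-\mathbb E\bar P+G').$$
The expected values of $\tilde F$ at the three summands are at most $\ell^2h$, $2h$ and $6h$, the last by (14).

Let $A'=(I+t^2r^2\hat J^2)^{1/2}$, so that $A'^2\preceq3(I+t^2r^2\bar J^2)$. Convexity gives $\mathbb E\tilde F(\hat\mu/3+A'G/6)\le\ell^2h$. Contracting this Gaussian toward $x_b$ by the factor $1/(2\ell^2)$ restores the bound $h$. Finally, $\|A'^{-1}\|_{\rm op}\le1$ and $\|\bar JA'^{-1}\|_{\rm op}\le2/(tr)$. By (16), the new width is at most
$$12\ell^2\big(\ell^2rd/t+Ct\ell\omega\big)\le\omega/2+\ell^{16}d.\qquad∎$$

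## Appendix C. Proof of Proposition 4.5

**Part 1.** Add to the parent's estimate an average of independent copies of the coupled difference $Y=X_j-X_j^{\rm parent}$. By (9),
$$\operatorname{Var}Y\le\operatorname{Var}(m_j-m_j^{\rm parent})+\ell^Cw.$$
Given the perturbations, $1$-Lipschitz functions of $Y$ are $C\sqrt{s_j}$-sub-Gaussian. By Poincaré's inequality, their conditional means are $Cs_j$-Lipschitz in the underlying standard Gaussians. So $Y$ has Gaussian concentration at scale $Cs_j$, and the same holds jointly for independent copies.

The distance between two pilot samples therefore determines $\operatorname{Var}Y+\ell s_j^2$ up to a constant factor. Then $\tilde O(1+\operatorname{Var}Y/s_j^2)$ samples give error at most $\eta^2s_j/\ell$. Every state has fewer than $\ell$ ancestors, and the norms only decrease in time, so the total error is at most $\eta^2s_j$. The cost bound follows from $w/s_j\le s$.

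**Part 2.** Let $c^\circ$ be the current anchor. View $\mathcal H$ as a function $\Psi$ of $c_0$, and add a linear term of norm at most $\eta^2$ so that $\nabla\Psi(c^\circ)$ equals its estimate. Since $s^2\le wa$, the unit is regular throughout the ball of radius $s$ around $c^\circ$.

Coupled samples at $c$ and $c^\circ$ give an unbiased estimate of $\nabla\Psi(c)$. For fixed $Z_0$, this estimate is the gradient of a $(2/a)$-smooth, $(1/s)$-strongly convex function, plus centered noise of variance at most $\ell^Cw/a^2\le s/a$. Its variance over $Z_0$ is at most $2D_\Psi(c,c^\circ)/a$, which is at most $s/a$ whenever $\|\nabla\Psi(c)\|_*\le\eta$.

We run stages $p=0,1,\dots,\lceil\log_2(s/a)\rceil$. Stage $p\ge1$ adds $2^p\|c-\hat c_{p-1}\|^2/(2s)$ to the objective. Each stage finds a point $\hat c_p$ within $\eta^3s2^{-p}$ of the current minimizer. Adding a regularizer cannot move the minimizer farther from its center. So every regularizer has gradient $O(\eta^3)$ at all later minimizers and outputs. Consequently $\|\nabla\Psi\|_*\le C\ell\eta^3$ at each minimizer and at the final output.

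To implement a stage, run projected stochastic gradient descent on the ball, with step $\gamma\le ca$. Put $\mu=2^p/s$. Cocoercivity and the variance bound at the minimizer $c^*$ give
$$\mathbb E\|c^{(n)}-c^*\|^2\le4(1-\gamma\mu)^ns^2+C\gamma s/(a\mu).$$
Thus $\tilde O(s/a)$ steps reach one third of the required distance with probability $3/4$. Among $\ell$ runs, select an output that is close to a majority of the outputs. This succeeds w.h.p., and the total cost is $\tilde O(s)$.

**Part 3.** The inner product of two samples of a signal estimates $\|\theta\|_*^2$ to within $C\ell(v\sqrt d+\sqrt v\|\theta\|_*)$. This handles the first term of the load, so assume that $\|\theta\|_*\le2\eta s/a$. Adding $\theta$ or $\theta+\xi$ to $y$ shifts the center $\bar c$ of unit $0$ by at most $\sqrt{wa}$, which preserves regularity.

Let $\mathcal B(\xi)$ be the Bregman divergence of $-\mathcal H$, as a function of the input, from $y+\theta$ to $y+\theta+\xi$. By Hargé's inequality, $\mathbb E\mathcal B(2\xi)$ is at most the effect of multiplying $\Gamma_0$ by $1+8v$. By (9), this is $\lesssim vw=\eta^8a$. The function $\sqrt{\mathcal B}$ is $\sqrt a$-Lipschitz, so w.h.p. $\mathcal B(\xi)\le\eta^7a$, and $\xi$ moves $\bar m_0$ by at most $\eta^3a$.

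Let $\Delta$ be the displacement of $\bar m_0$ caused by $\theta$ alone. The second-order change of the energy is at most $\langle\theta+\xi,\Delta\rangle+\mathcal B(\xi)$. If $\|\Delta\|_0\le\eta a$, this is $O(\eta^2s)$. This proves the claims about feeding.

For the test, draw $\theta+\xi$ and let $u$ be the average of $N=\lceil\eta^{-3}s/a\rceil$ coupled differences between the inputs $y+\theta+\xi$ and $y$. By cocoercivity and (9), one difference has variance at most $C\eta s\|\Delta\|_0+\eta^6a^2+\ell^Cw$. Hence w.h.p.
$$\|u-\Delta\|_0\le(\|\Delta\|_0+\eta a)/100.$$

Suppose now that $\|\Delta\|_0\ge\eta a/4$. Let $u'$ be the corresponding average of differences of conditional means. Cocoercivity gives $\langle\theta+\xi,u'\rangle\ge\|u'\|_0^2/a$. Split $u'=u_1+u_2$, where $u_1$ is the response to $\theta$ alone. Since $u_1$ is independent of $\xi$, w.h.p. $|\langle\xi,u_1\rangle|\le\sqrt{v\ell}\,\|u_1\|_0$. Also $\|u_2\|_0^2/a\le\langle\xi,u_2\rangle$, and the right side has mean at most $\mathbb E\mathcal B(2\xi)\le\eta^7a$. Finally, w.h.p. $|\langle\theta,u-u'\rangle|\le\sqrt s\le\eta^3a$.

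So $\langle\theta,u\rangle\ge\eta\|u\|_0/10$ with probability at least $1/2$. Repeat $\ell$ times, and check each candidate against a fresh sample of the signal. For the second chain, reverse the sign of $u$.

**Part 4.** Start with all anchors at zero. During initialization $y=0$ and there are no dilations, and we keep $|\mathcal H|\le C\ell w$. By (7), every unit is then regular, with $n=0$ and $\bar c=c_j$, and $\operatorname{Var}m_j\lesssim ws_j$. Estimating $\bar m_j$ from scratch therefore costs $\tilde O(w)$.

First settle unit $0$, whose force is $\tilde O(\sqrt{w/a})$. Cancel this force by a linear term. Then remove the term in $\tilde O(\sqrt{w/a})=\tilde O(k)$ equal slices of norm at most $\eta$, applying part 2 after each slice. Along the exact minimizers of these problems the energy decreases. Its decrease between two of them bounds the Bregman divergence based at the later one. So the variances in part 1 telescope for each block length, and the cost is $\tilde O(w)$.

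Next run step 2 of Algorithm 2 with all units active, using thresholds $\vartheta=2^p\eta$ that decrease from a polynomial value to $\eta$. Restart the estimates at each threshold. The proof of Lemma 4.6(1) bounds the forces by $\ell^{10}\vartheta$ and the total length of the moves by $C\ell w/\vartheta$. By (8), the terms $\operatorname{Var}/s_j$ in part 1 again sum to $\tilde O(w)$ for each block length. Restarting the estimates once more completes the initialization. ∎
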